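# ALMOST SURE EFFICIENCY BOUNDS FOR THE MODE OF A UNIMODAL REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

Let a unimodal regression function behave like a power of index $s$ at its mode, where the design density is positive and continuous. We construct an estimator of the mode whose error is almost surely at most $(\kappa+o(1))(\log\log n/n)^{1/(2s+1)}$, with an explicit constant $\kappa$ that vanishes for $s\ge1/2$. It uses no knowledge of $s$ or of the errors, which need only be independent with tight average distributions. For iid errors with finite Fisher information and a positive continuous design density on a compact interval, no estimator can reduce $\kappa$ for all such functions when $s<1/2$, or guarantee any rate for the $o(1)$ when $s\ge1/2$. For normal errors and asymptotically symmetric peaks, the efficiency of the least squares estimator relative to this bound is below $1/3$, and is zero for $s\ge1/2$.

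## 1. Introduction.

Let $(X_i,Y_i)$, $i\ge1$, be a sequence of observations with

$$Y_i=f_0(X_i)+\varepsilon_i, \tag{1.1}$$

where the unknown function $f_0$ is nondecreasing up to a point $m_0$ and nonincreasing after it. With $\mathscr F(m)$ denoting the unimodal functions with mode $m$, the nonparametric least squares estimator (NPLSE) of $m_0$ is

$$\widehat m_n\in\operatorname*{arg\,min}_{m\in\{X_1,\dots,X_n\}}\ \min_{f\in\mathscr F(m)}\sum_{i=1}^n\{Y_i-f(X_i)\}^2. \tag{1.2}$$

For a peak of index $s$ and errors with exponential tails, Shoung and Zhang (2001) proved that its error is almost surely $O(\{(\log n)^{2\gamma}/n\}^{1/(2s+1)})$, where $\gamma\ge1$ depends on the tails. They suggested that one factor $\log n$ must remain for every estimator that adapts to $s$. We determine, down to the constant, how far their bound can be improved when all estimators are allowed. We also show that the NPLSE does not reach this limit.

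The following assumptions are in force throughout. The $X_i$ are iid with a continuous distribution $G$, which has a density near $m_0$ that is continuous at $m_0$ with value $g>0$. The errors are independent of each other and of the design, and the averages $\bar F_n$ of the distributions of $\varepsilon_1,\dots,\varepsilon_n$ form a tight sequence. Finally, for some positive $s$, $B_+$ and $B_-$,

$$f_0(m_0)-f_0(m_0\pm t)=(B_\pm+o(1))\,t^s\qquad\text{as }t\downarrow0. \tag{1.3}$$

The smoothness condition of Shoung and Zhang is the case $B_+=B_-$.

Let $\phi_0(u)=B_+(u^+)^s+B_-(u^-)^s$, and define

$$D(\phi)=\int_{-\infty}^\infty\{\phi(u-1)-\phi(u)\}^2du .$$

Then $D(\phi_0)$ is finite if and only if $s<1/2$. Let $\mathcal I(F)\in(0,\infty]$ be the Fisher information for location of a distribution $F$, and let $\mathcal I$ be its infimum over the weak limit points of $\bar F_n$. For iid errors, $\mathcal I$ is simply their Fisher information. With $1/\infty=0$, set

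$$r_n=\Big(\frac{\log\log n}{n}\Big)^{1/(2s+1)},\qquad \kappa=\frac12\Big(\frac{8}{g\,\mathcal I\,D(\phi_0)}\Big)^{1/(2s+1)}. \tag{1.4}$$

**THEOREM 1.1.** *The estimator $\widetilde m_n$ of Section 2, which is a function of the first $n$ observations alone, satisfies under the above assumptions*

$$\limsup_{n\to\infty}|\widetilde m_n-m_0|/r_n\le\kappa\qquad a.s.$$

*In particular, $\widetilde m_n-m_0=o(r_n)$ a.s. if $s\ge1/2$.*

**THEOREM 1.2.** *Suppose that $G$ has a positive continuous density on a compact interval $\mathscr X$ with $G(\mathscr X)=1$, and that the errors are iid with $\mathcal I<\infty$. Fix $s$ and $B_\pm$. Let $T_n$ be any sequence of estimators, possibly depending on $s$, $B_\pm$, $G$ and the error distribution.*

(i) *If $s<1/2$, then for Lebesgue almost every $m_0\in\mathscr X$ and $f_0=-\phi_0(\cdot-m_0)$,*

$$\limsup_{n\to\infty}|T_n-m_0|/r_n\ge\kappa\qquad a.s.$$

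(ii) *If $s\ge1/2$ and $0<\eta_n\to0$, then there is a unimodal $f_0$ satisfying* (1.3) *for which*

$$\limsup_{n\to\infty}|T_n-m_0|/(\eta_nr_n)=\infty\qquad a.s.$$

*For $s=2$ and $B_+=B_-$, this $f_0$ can be taken twice continuously differentiable.*

Thus, for $s<1/2$, knowing everything except the location of the peak would not improve the constant in Theorem 1.1, outside a null set of locations. At an ordinary quadratic peak, the best almost sure bound is $o((\log\log n/n)^{1/5})$.

The comparison with the NPLSE uses two constants from Remark 3.3 of Shoung and Zhang (2001). Let $\lambda_s\in(0,1)$ solve $\lambda_s^s(s\lambda_s+s+1)=1$, and let $\Lambda_s=(1-\lambda_s^s)^2/(2s+1)$.

**THEOREM 1.3.** *Suppose that the errors are iid $N(0,\sigma^2)$, $\sigma>0$, and that* (1.3) *holds with $B_+=B_-=B$. Then, however ties in* (1.2) *are broken,*

$$\limsup_{n\to\infty}|\widehat m_n-m_0|/r_n\ge\kappa_{LS}\equiv\Big(\frac{2\sigma^2}{g\Lambda_sB^2}\Big)^{1/(2s+1)}\qquad a.s.$$

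*The ratio $(\kappa/\kappa_{LS})^{2s+1}$ is less than $1/3$ for $s<1/2$ and is zero for $s\ge1/2$.*

In this setting $\widetilde m_{\lfloor n/3\rfloor}$, which discards two thirds of the data, still has a smaller almost sure constant than the NPLSE. Theorem 1.3 is only a lower bound, and we do not determine the exact behavior of the NPLSE.

Three lines of earlier work bear on these results: rates for mode estimation, parametric estimation of a cusp, and bounds at a fixed function.

Minimax lower bounds for the mode go back to Hasminskii (1979) and Donoho and Liu (1991). Klemelä (2005) found a logarithmic price for adapting to higher order smoothness. For densities bounded between two multiples of a power near the mode, Arias-Castro, Qiao and Zheng (2022) showed that a recursive histogram attains the minimax rate in probability without knowing the power. So adaptation was already known to be free at the level of rates in that model, and our pilot estimator is a variant of their method. Mokkadem and Pelletier (2003) proved laws of the iterated logarithm for kernel estimators of a smooth mode. For the least squares fit of the whole unimodal function, see Chatterjee and Lafferty (2019) and Baraud (2026). None of these papers gives an optimal almost sure constant over all estimators.

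The quantity $D$ and the threshold $s=1/2$ are classical in parametric cusp models, where the limiting log-likelihood is a fractional Brownian motion with drift. See Ibragimov and Hasminskii (1981), Prakasa Rao (2004) and the survey of Dachian et al. (2018). Döring and Jensen (2015) allowed an unknown exponent in a parametric regression model. In Theorem 1.1 the function is unknown apart from unimodality and (1.3), and nothing is assumed about the speed of the $o(1)$.

Brown, Low and Zhao (1997) showed that every function in a nonparametric class can be a point of superefficiency, and the case $s\ge1/2$ of Theorem 1.1 is of this nature. Merkl and Mohammadi (2007) gave lower bounds in probability at a fixed distribution for estimating a threshold. Theorem 1.2(ii) is an almost sure bound of a similar type.

Section 2 defines the estimator and explains the argument. Section 3 contains the proofs.

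## 2. The estimator and an outline of the argument.

On the scale $r_n$, the functional law of the iterated logarithm [Strassen (1964)] suggests that the noise eventually stays close to a ball in $L_2(\mathbb R)$. This leads to a problem of optimal recovery [cf. Donoho (1994)].

Let $\Phi$ be the set of functions $\phi(u)=b_+(u^+)^s+b_-(u^-)^s$, identified with their parameters $(s,b_+,b_-)\in(0,\infty)^3$. Imagine observing $c-\phi(\cdot-\theta)+v$, where $c$, $\phi$ and $\theta$ are unknown and $\|v\|_2\le\sigma$. The growth at infinity determines $\phi$. Two distinct values $\theta,\theta'$ can explain the same observation only if $D(\phi)|\theta-\theta'|^{2s+1}\le4\sigma^2$. So the midpoint of the possible values errs by at most

$$K(\phi,\sigma)=\tfrac12\{4\sigma^2/D(\phi)\}^{1/(2s+1)}. \tag{2.1}$$

As in Huber (1968), the error is governed by the test between two values at twice that distance.

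For $s<1/2$, the Fourier transform of $\phi(\cdot-1)-\phi$ has squared modulus $\Gamma(s+1)^2(b_+^2+b_-^2-2b_+b_-\cos\pi s)\,|e^{i\xi}-1|^2|\xi|^{-2s-2}$. Plancherel's identity gives

$$D(\phi)=\frac{\Gamma(s+1)^2\,(b_+^2+b_-^2-2b_+b_-\cos\pi s)}{\Gamma(2s+2)\cos\pi s}. \tag{2.2}$$

Since $D(\phi)=\infty$ for $s\ge1/2$, the function $K$ is continuous on $\Phi\times[0,\infty)$.

The main difficulty is that we do not know on how large a window (1.3) is accurate. A window that is too large may exclude the true $\theta$. Step 3 below makes one choice that is good for all windows at once.

Let $\nu_k=\lceil\exp(k/\log k)\rceil$, $k\ge3$. For $\nu_k\le n<\nu_{k+1}$ we put $\widetilde m_n=\widetilde m_{\nu_k}$, so we need only define the estimator for $n\in\{\nu_k\}$. Write $L=L_n=\log\log n$. For an interval $I$, let $N(I)=\#\{i\le n:X_i\in I\}$, and let $\operatorname{av}(h,I)$ be the average of $h(Y_i)$ over these indices, or $0$ if there are none. If Step 1 cannot start or Step 2 has no candidate, put $\widetilde m_n=0$.

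*Step 1. A pilot location and scale.* Let $e(I)=\{8L/N(I)\}^{1/2}$. Write $I\succ I'$ if both intervals contain design points and

$$\operatorname{av}(\tanh,I)-\operatorname{av}(\tanh,I')>2e(I)+2e(I').$$

For $w$ an integer power of 2 and $x\in w\mathbb Z$, let $I_j=[x+jw,x+(j+1)w)$. Call $x$ a *$w$-peak* if $I_{-1}\succ I_{-2}$ and $I_1\succ I_2$.

Let $w_0$ be the largest power of 2 not exceeding $1/\log n$, and let $w_l=2^{-l}w_0$. Let $x_0$ be the leftmost $w_0$-peak in $[-\log n,\log n]$. Given $x_l$, let $x_{l+1}$ be the leftmost $w_{l+1}$-peak within $4w_l$ of $x_l$, if there is one. The recursion ends, because a $w$-peak requires distinct design points within $5w$ of each other. For the last $l$ reached, set $\check m=x_l$ and $\check r=4w_l$.

*Step 2. A score function.* As in Stone (1975), we adapt to the errors by estimating their score. We use the variational formula

$$1/\mathcal I(F)=\inf\Big\{\int\psi^2dF:\ \psi\in C_c^1(\mathbb R),\ \int\psi'dF>1\Big\}. \tag{2.3}$$

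This quantity is positive exactly when $F$ has an absolutely continuous density $p$ with $\int p'^2/p<\infty$, and then $\mathcal I(F)=\int p'^2/p$ [Huber (1981), Section 4.4].

Fix a sequence $\psi_1,\psi_2,\dots$ in $C_c^\infty$ that is dense in $C_c^1$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$. Let $\Psi_n$ consist of those $\psi_k$, $k\le L$, for which $|\psi_k|$, $|\psi_k'|$ and $|\psi_k''|$ are bounded by $L$. With $U=[\check m,\check m+\check r)$, put

$$\widehat A(\psi)=\operatorname{av}(\psi',U),\qquad \widehat V(\psi)=\operatorname{av}(\psi^2,U).$$

Let $\widehat\psi$ be the first minimizer of $\widehat V/\widehat A^2$ among the $\psi\in\Psi_n$ with $\widehat A(\psi)\ge1$, and let $\widehat\sigma^2$ be the minimum. The rescaled data are the array

$$z(I)=\Big\{\frac{N(U)}{2L}\Big\}^{1/2}\,\frac{\operatorname{av}(\widehat\psi,\check m+\check rI)}{\widehat A(\widehat\psi)},\qquad I\text{ a dyadic interval}. \tag{2.4}$$

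*Step 3. Recovery.* Let $\mathscr P_j$ be the partition of $[-j,j)$ into dyadic intervals of length $2^{-j}$. For an array $v$, define the seminorm

$$\|v\|_{(j)}^2=\min_c\sum_{I\in\mathscr P_j}|I|\,\{v(I)-c\}^2 .$$

A function is identified with the array of its averages over intervals. Let $\mathscr C_0=(-1,1)\times\Phi$ and

$$\mathscr C_j=\big\{(\theta,\phi)\in\mathscr C_{j-1}:\ \|z+\phi(\cdot-\theta)\|_{(j)}<\widehat\sigma+1/j\big\}.$$

These sets are open, so the choices below can be made through rational points and are measurable. Let $J$ be the largest $j\le n$ with $\mathscr C_j\ne\varnothing$. Let $\widehat\phi$ be the second coordinate of the first rational point of $\mathscr C_J$ in a fixed enumeration, and put $\widehat K=K(\widehat\phi,\widehat\sigma)$.

For $j\le J$, let $\Theta_j$ be the smallest closed interval containing the first coordinates of $\mathscr C_j$. Let $\Theta_{J+1}$ be the midpoint of $\Theta_J$. Linear interpolation of the endpoints gives a continuous decreasing family of intervals $\Theta_t$, $0\le t\le J+1$. Let $\widehat\theta$ be the midpoint of the first $\Theta_t$ of length at most $2\widehat K$, and define

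$$\widetilde m_n=\check m+\check r\,\widehat\theta .$$

This choice guarantees that

$$|\widehat\theta-\theta|\le\max\{\widehat K,\ |\Theta_j|-\widehat K\}\qquad\text{for all }j\le J\text{ and }\theta\in\Theta_j. \tag{2.5}$$

Indeed, if $j\ge t$ then $\Theta_j\subset\Theta_t$. If $j<t$, then $\Theta_t$ is a subinterval of $\Theta_j$ of length exactly $2\widehat K$.

Two comments on the scope of the results are in order.

REMARK 2.1. Tightness implies $\mathcal I>0$: in (2.3), take $\psi'=4$ on a large interval and $\psi'\ge-4$ everywhere. Tightness holds whenever $\sup_iE|\varepsilon_i|^p<\infty$ for some $p>0$. If $E\varepsilon_i^2\le\sigma^2$ for all $i$, then $\mathcal I\ge1/\sigma^2$ by the information inequality. Shoung and Zhang (2001, Remark 2.2) asked whether moment conditions suffice for the NPLSE or for adaptive modifications of it. Theorem 1.1 shows that adaptive estimation itself needs no moments, though it says nothing about the NPLSE in that case.

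REMARK 2.2. Like the theorem of Shoung and Zhang, Theorem 1.1 concerns a fixed $f_0$. The estimator is built to attain the asymptotic bound, and we make no claim about its performance in samples of practical size.

## 3. Proofs of the theorems.

The first subsection treats the deterministic recovery problem, and the second proves Theorem 1.1. The last two prove the lower bounds. The letters $c$ and $C$ denote constants that do not depend on $n$.

### 3.1. *Stability of the recovery step.*

**LEMMA 3.1.** *Apply Step 3 to arrays $z_n$ and numbers $\widehat\sigma_n\to\sigma<\infty$, as $n\to\infty$ along any sequence. Suppose that $\theta_n\in(-1,1)$, that $\phi_n\to\phi$ in $\Phi$, and that*

$$\limsup_n\|z_n+\phi_n(\cdot-\theta_n)\|_{(j)}\le\sigma\qquad\text{for every }j.$$

*Then $\limsup_n|\widehat\theta_n-\theta_n|\le K(\phi,\sigma)$.*

PROOF. For each fixed $j$, the pair $(\theta_n,\phi_n)$ eventually belongs to the set $\mathscr C_j$ formed at stage $n$. Hence there are $j_n\le n$ with $j_n\to\infty$ and $(\theta_n,\phi_n)\in\mathscr C_{j_n}$. Let $(s,b_+,b_-)$ be the parameters of $\phi$.

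*Step 1. Every sequence $(\theta_n^*,\phi_n^*)\in\mathscr C_{j_n}$ has $\phi_n^*\to\phi$.* The difference $\phi_n^*(\cdot-\theta_n^*)-\phi_n(\cdot-\theta_n)$ has $\|\cdot\|_{(j_n)}$ at most $2\widehat\sigma_n+2\le C$. By Jensen's inequality, its averages over the unit intervals $[p,p+1)\subset[-j_n,j_n)$, $p\in\mathbb Z$, are all within $C$ of one number $c_n$. Take $p=q-2$ and $p=q+1$, and use monotonicity on $[0,\infty)$. For integers $3\le q\le j_n-2$, this gives

$$\phi_n(q-3)-C\le\phi_n^*(q)-c_n\le\phi_n(q+3)+C.$$

Let $(s_n^*,b_{n+}^*,b_{n-}^*)$ be the parameters of $\phi_n^*$. Subtracting the bounds at $q$ from those at $2q$, we get

$$b_{n+}^*(2^{s_n^*}-1)\,q^{s_n^*}=b_+(2^s-1)\,q^s\,(1+\delta_{n,q}), \tag{3.1}$$

where $\lim_{q\to\infty}\limsup_n|\delta_{n,q}|=0$. The ratio of (3.1) at $2q$ to (3.1) at $q$ shows that $s_n^*\to s$. Then (3.1), with $n\to\infty$ followed by $q\to\infty$, gives $b_{n+}^*\to b_+$. The negative half-line gives $b_{n-}^*\to b_-$ in the same way.

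Since $\mathscr C_J\subset\mathscr C_{j_n}$, it follows that $\widehat K\to K(\phi,\sigma)$.

*Step 2. The length of $\Theta_{j_n}$.* Take two sequences in $\mathscr C_{j_n}$ whose first coordinates converge, along a subsequence, to distinct limits $\theta'$ and $\theta''$. Put $v=\phi(\cdot-\theta')-\phi(\cdot-\theta'')$. By Step 1 and the triangle inequality, $\|v\|_{(j)}\le2\sigma+2/j$ for every $j$.

The minimizing constants in these seminorms are bounded, as the average over $[0,1)$ shows. Fatou's lemma along a convergent subsequence of them yields a number $c$ with $\int(v-c)^2\le4\sigma^2$.

If $s\ge1$, this is impossible, because $v$ has nonzero, possibly infinite, limits of opposite signs at $\pm\infty$. If $s<1$, then $v$ vanishes at infinity, so $c=0$ and $D(\phi)|\theta'-\theta''|^{2s+1}\le4\sigma^2$. In all cases, therefore, $\limsup_n|\Theta_{j_n}|\le2K(\phi,\sigma)$. The lemma now follows from (2.5). □

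### 3.2. *The pilot estimator and the rescaled data.*

Since $\nu_{k+1}/\nu_k\to1$, it suffices to prove Theorem 1.1 along $n=\nu_k$, and $n$ is so restricted in this subsection. As $L_{\nu_k}\sim\log k$, events of probability $O(Le^{-(1+\eta)L})$, with $\eta>0$ fixed, almost surely occur only finitely often. Write $y_0=f_0(m_0)$.

**LEMMA 3.2.** *Let $|h|\le1$ and $G(I)>0$, and put*

$$\mu(h,I)=\frac1{G(I)}\int_I\int h(f_0(x)+y)\,d\bar F_n(y)\,dG(x).$$

*Then $P\{N(I)>0,\ |\operatorname{av}(h,I)-\mu(h,I)|>e(I)\}\le2e^{-4L}$.*

PROOF. Let $M_i(t)=E[e^{th(Y_i)}\mid X_i\in I]$. Given $N(I)=N$, the set $S$ of indices with $X_i\in I$ is a uniformly distributed $N$-subset. So the conditional moment generating function of $\sum_Sh(Y_i)$ is the average of $\prod_SM_i(t)$ over such subsets. By Maclaurin's inequality it is at most $\{n^{-1}\sum_iM_i(t)\}^N$.

The expression in braces is the moment generating function of a variable in $[-1,1]$ with mean $\mu(h,I)$. By Hoeffding's lemma it is at most $\exp\{t\mu(h,I)+t^2/2\}$. Chernoff's bound completes the proof. □

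**LEMMA 3.3.** *There is a constant $C$ such that, almost surely for all large $n$, $|\check m-m_0|<\check r$ and $1/C\le\check r/r_n\le C$.*

PROOF. Call a dyadic interval *near* if its length $w$ lies in $[r_n/\log n,w_0]$ and it is contained in $[m_0-20w,m_0+20w]$. The near intervals and the dyadic intervals of length $w_0$ in $[-2\log n,2\log n]$ number $O(\log^2n)=O(e^{2L})$ in all. By Lemma 3.2, almost surely for large $n$, all of them that contain design points satisfy

$$|\operatorname{av}(\tanh,I)-\mu(I)|\le e(I),\qquad \mu(I)\equiv\mu(\tanh,I). \tag{3.2}$$

Since $nr_n/\log n$ exceeds a positive power of $n$, binomial tail bounds also give $1/2\le N(I)/(ngw)\le2$ for all near intervals. For these intervals, therefore,

$$e(I)\asymp w^s(r_n/w)^{s+1/2}. \tag{3.3}$$

The function $u\mapsto\int\tanh(u+y)\,d\bar F_n(y)$ is increasing. By tightness, its derivative on $[y_0-1,y_0]$ lies between a positive constant and 1. We obtain three facts, for a large enough constant $C_0$.

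(a) A $w$-peak $x$ whose four intervals satisfy (3.2) has $|x-m_0|<3w$. Indeed, $\mu(I_{-1})>\mu(I_{-2})$ and $\mu(I_1)>\mu(I_2)$, so unimodality forces $x-2w<m_0<x+3w$.

(b) If $C_0r_n\le w\le w_0$, then $x=w\lfloor m_0/w\rfloor$ is a $w$-peak. To see this, note that $f_0\ge f_0(x+2w)$ on $I_1$ and $f_0\le f_0(x+2w)$ on $I_2$. By (1.3), $f_0\le f_0(x+2w)-cw^s$ on the right half of $I_2$, which carries at least a third of $G(I_2)$. Hence $\mu(I_1)-\mu(I_2)$ is at least a positive multiple of $w^s$, and so is $\mu(I_{-1})-\mu(I_{-2})$. Now use (3.2) and (3.3).

(c) If $r_n/\log n\le w\le r_n/C_0$, then no two near intervals of length $w$ satisfy $I\succ I'$. That relation would imply $\mu(I)-\mu(I')>e(I)$, which contradicts (3.3) because $\mu(I)-\mu(I')\le Cw^s$.

By (b) and (a), $x_0$ exists and $|x_0-m_0|<3w_0$. Suppose that $|x_l-m_0|<3w_l$ and $w_l>r_n/C_0$. Then every interval examined at the next stage is near, and $w_{l+1}\lfloor m_0/w_{l+1}\rfloor$ is within $4w_l$ of $x_l$. By (a), the bound on $|x_l-m_0|$ passes to $l+1$ whenever the recursion continues. By (b) and (c), it stops with $r_n/C_0<w_l<2C_0r_n$. □

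**LEMMA 3.4.** *Put $\theta_n=(m_0-\check m)/\check r$ and $\beta_n=\{(g/2)(\check r/r_n)^{2s+1}\}^{1/2}$. Almost surely, $\limsup_n\widehat\sigma^2\le1/\mathcal I$ and*

$$\limsup_n\big\{\|z+\beta_n\phi_0(\cdot-\theta_n)\|_{(j)}-\widehat\sigma\big\}\le0\qquad\text{for every }j.$$

PROOF. Fix $j$. Consider the deterministic set of triples $(m,r,\psi)$ in which $r$ is a power of 2 with $1/C\le r/r_n\le C$, $m\in(r/4)\mathbb Z$, $|m-m_0|<r$ and $\psi\in\Psi_n$. It has $O(L)$ elements, and by Lemma 3.3 it eventually contains every triple that Step 2 examines. All estimates below are uniform over this set.

Put $M=ngr$. Both $M$ and $r^{-s}$ grow faster than every power of $L$. Let $a$, $A$ and $V$ be the integrals of $\psi(y_0+\cdot)$, $\psi'(y_0+\cdot)$ and $\psi^2(y_0+\cdot)$ with respect to $\bar F_n$. On the window $m+r[-j,j)$ we have $|f_0-y_0|=O(r^s)$. Binomial tail bounds, and Lemma 3.2 applied to $\psi'/L$ and $\psi^2/L^2$, therefore give almost surely

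$$N(m+rI)\sim M|I|\ \ (I\in\mathscr P_j),\qquad \widehat A(\psi)=A+o(1),\qquad \widehat V(\psi)=V+o(1). \tag{3.4}$$

*Step 1. The bound for $\widehat\sigma$.* Every subsequence has a further subsequence along which $\bar F_n$ converges weakly to some $F$. Let $\eta>0$. By (2.3), some $\psi_k$ satisfies

$$\int\psi_k'(y_0+\cdot)\,dF>1,\qquad \int\psi_k^2(y_0+\cdot)\,dF<1/\mathcal I+\eta .$$

By (3.4), along that subsequence $\psi_k$ is eventually a candidate and $\widehat\sigma^2<1/\mathcal I+\eta$. So $\widehat\psi$ exists for all large $n$, and the first assertion holds.

*Step 2. The bound for $z$.* By (3.4) we need only consider triples with $A\ge1/2$. For $I\in\mathscr P_j$, define

$$S(I)=\frac1{|I|\sqrt{2LM}}\sum_{i=1}^n\{\psi(Y_i)-a\}\,1\{X_i\in m+rI\}.$$

On the window, Taylor's formula gives

$$\int\psi(f_0(x)+y)\,d\bar F_n(y)-a=A\{f_0(x)-y_0\}+O(Lr^{2s}).$$

Put $\theta=(m_0-m)/r$ and $\beta=r^s\{M/(2L)\}^{1/2}$, which equal $\theta_n$ and $\beta_n$ for the selected triple. By (1.3),

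$$ES/A=-\beta\phi_0(\cdot-\theta)+o(1)\qquad\text{as arrays on }\mathscr P_j. \tag{3.5}$$

Let $v$ be an array with $\sum|I|v(I)^2=1$. Then $\sum|I|v(I)S(I)$ is a sum of independent variables bounded by $O(\sqrt{L/M})$, with total variance at most $(1+o(1))(V+o(1))/(2L)$. Fix $\eta\in(0,1)$. By Bernstein's inequality, for large $n$ this sum exceeds its mean by more than $(1+\eta)\sqrt V+\eta$ with probability at most $e^{-(1+\eta)L}$.

Apply this to every triple and to every $v$ in a finite $\eta$-net of the unit sphere. Almost surely for large $n$,

$$\Big[\sum_{I\in\mathscr P_j}|I|\{S(I)-ES(I)\}^2\Big]^{1/2}\le\frac{(1+\eta)\sqrt V+\eta}{1-\eta}. \tag{3.6}$$

For the selected triple, (3.4) and Step 1 give $\sqrt V/A=\widehat\sigma+o(1)=O(1)$. Hence the entries of $S/A$ are bounded. By (2.4) and (3.4),

$$z(I)=c_n+(1+o(1))\,S(I)/A,$$

with $c_n$ not depending on $I$. Combine this with (3.5) and (3.6), and let $\eta\to0$. □

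PROOF OF THEOREM 1.1. Fix an outcome for which Lemmas 3.3 and 3.4 hold. Every subsequence has a further subsequence along which $\check r/r_n\to\rho\in(0,\infty)$ and $\widehat\sigma\to\sigma\le\mathcal I^{-1/2}$. Then $\beta_n\to\beta=(g\rho^{2s+1}/2)^{1/2}$. Along that subsequence, Lemma 3.1 and (2.1) give

$$\limsup\frac{|\widetilde m_n-m_0|}{r_n}\le\rho\,K(\beta\phi_0,\sigma)=\frac12\Big(\frac{8\sigma^2}{gD(\phi_0)}\Big)^{1/(2s+1)}\le\kappa.\qquad\square$$

### 3.3. *Lower bounds for arbitrary estimators.*

From now on the errors are iid with density $p$ and $\mathcal I<\infty$. Let $P_f^n$ be the law of the first $n$ observations under the regression function $f$. Put $n_k=k^k$, so that $L_{n_k}\sim\log k$ and $n_{k-1}/n_k\le1/k$.

**LEMMA 3.5.** *Let $\alpha>0$ and $\delta_n\to0$. Uniformly over the pairs with*

$$\|f-f^*\|_\infty\le\delta_n,\qquad n\,\mathcal I\int(f-f^*)^2dG\le8\alpha L_n, \tag{3.7}$$

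*we have $\int dP_f^n\wedge dP_{f^*}^n\ge\exp\{-(\alpha+o(1))L_n\}$. Moreover, for every $\nu$, the total variation distance between $P_f^\nu$ and $P_{f^*}^\nu$ is at most $(2\alpha\nu L_n/n)^{1/2}$.*

PROOF. The function $q=\sqrt p$ is absolutely continuous with $\int q'^2=\mathcal I/4$. Writing $q_t=q(\cdot-t)$, we have

$$\int(q_t-q)^2\le\frac{\mathcal It^2}4,\qquad\int\frac{|q_t-q|^3}{q_t+q}=o(t^2)\quad\text{as }t\to0. \tag{3.8}$$

For the second relation, note that $(q_t-q)^2/t^2\to q'^2$ in $L_1$. The remaining factor $|q_t-q|/(q_t+q)$ is at most 1 and tends to 0 where $q>0$, while $q'=0$ almost everywhere on $\{q=0\}$.

Let $u$ and $v$ be the square roots of the densities of one observation under $f$ and $f^*$. By (3.8), $\int(u-v)^2\le2\alpha L/n$, so $\rho=\int uv\ge1-\alpha L/n$. The total variation distance for $\nu$ observations is at most $(1-\rho^{2\nu})^{1/2}$, which gives the last assertion.

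Let $E_*$ denote expectation for iid observations with density $uv/\rho$, and let $\xi=\log(u/v)$. By Jensen's inequality,

$$\int dP_f^n\wedge dP_{f^*}^n=\rho^nE_*\exp\Big(-\Big|\sum_{i=1}^n\xi_i\Big|\Big)\ge\rho^n\exp\big\{-n|E_*\xi|-(nE_*\xi^2)^{1/2}\big\}.$$

The logarithmic mean lies between the geometric and arithmetic means. This yields

$$uv\,\xi^2\le(u-v)^2,\qquad|2uv\,\xi-(u^2-v^2)|\le\frac{|u-v|^3}{u+v}.$$

Since $\int(u^2-v^2)=0$, it follows from (3.7) and (3.8) that $nE_*\xi^2=O(L)$ and $n|E_*\xi|=o(L)$. □

**LEMMA 3.6.** *Let $\{f_\omega\}$ be a measurable family of regression functions indexed by a probability space $(\Omega,\pi)$. For $k\ge k_1$, let $\tau_k:\Omega\to\Omega$ preserve $\pi$, and let $t_k:\Omega\to\mathbb R$ be measurable, with*

$$t_j\circ\tau_k=t_j\quad(k_1\le j<k),\qquad|t_k\circ\tau_k-t_k|=d_k$$

*for constants $d_k>0$. Suppose that for some $\alpha<1$ and all large $k$, every pair $(f_\omega,f_{\tau_k\omega})$ satisfies* (3.7) *with $n=n_k$. Then, for $\pi$-almost every $\omega$, almost surely under $f_\omega$,*

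$$|T_{n_k}-t_k(\omega)|\ge d_k/2\qquad\text{infinitely often.}$$

PROOF. Let $E_k(\omega)$ be the event that $|T_{n_k}-t_k(\omega)|\ge d_k/2$. Fix $k_0\ge k_1$. Let $A_k(\omega)$ be the event that none of $E_{k_0}(\omega),\dots,E_k(\omega)$ occurs, and put $a_k=\int P_{f_\omega}\{A_k(\omega)\}\,d\pi$.

Write $\omega^*=\tau_k\omega$. The event $A=A_{k-1}(\omega)$ equals $A_{k-1}(\omega^*)$ and depends only on the first $n_{k-1}$ observations. At least one of $E_k(\omega)$ and $E_k(\omega^*)$ always occurs. Therefore

$$\begin{aligned}P_{f_\omega}\{A\cap E_k(\omega)\}+P_{f_{\omega^*}}\{A\cap E_k(\omega^*)\}&\ge\int_AdP_{f_\omega}^{n_k}\wedge dP_{f_{\omega^*}}^{n_k}\\&\ge\{P_{f_\omega}(A)-o(1)\}\,k^{-\alpha-o(1)},\end{aligned}$$

uniformly in $\omega$. For the last inequality, split the sample after observation $n_{k-1}$ and bound the minimum of the products below by the product of the minima. Apply the total variation bound of Lemma 3.5 to the first part. Apply its other bound to the second part, which has fewer than $n_k$ observations.

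Integrating over $\pi$ gives $2(a_{k-1}-a_k)\ge\{a_{k-1}-o(1)\}k^{-\alpha-o(1)}$. The left side is summable and $\alpha<1$, so the decreasing sequence $a_k$ tends to 0. As $k_0$ is arbitrary, Fubini's theorem completes the proof. □

PROOF OF THEOREM 1.2. (i) Regard $\kappa$ as a continuous function of $m_0$. Let $\Omega=[a,b)$ have closure in the interior of $\mathscr X$, and let $0<c<\inf_\Omega\kappa$. Take $\pi$ uniform on $\Omega$ and $f_\omega=-\phi_0(\cdot-\omega)$.

Since $r_{n_k}/r_{n_{k-1}}\to0$, we can choose $d_k\sim2c\,r_{n_k}$ so that $d_{k-1}/(2d_k)$ is an integer for all $k\ge k_1$, where $d_{k_1-1}=b-a$. Let $\tau_k$ exchange, by translation, the two halves of each cell of the grid $a+2d_k\mathbb Z$. Let $t_k(\omega)$ be $\omega$ rounded down to the grid $a+2d_{k+1}\mathbb Z$. The grids are nested, so the two identities required in Lemma 3.6 hold.

We have $\|f_\omega-f_{\tau_k\omega}\|_\infty=O(d_k^s)$. A change of variables and dominated convergence give, uniformly in $\omega$,

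$$\int(f_\omega-f_{\tau_k\omega})^2dG\le\Big(\sup_\Omega G'+o(1)\Big)D(\phi_0)\,d_k^{2s+1}.$$

By (1.4), condition (3.7) holds for large $k$ with any $\alpha\in((c/\inf_\Omega\kappa)^{2s+1},1)$. Since $|t_k(\omega)-\omega|=o(d_k)$, Lemma 3.6 shows that $\limsup|T_n-\omega|/r_n\ge c$ a.s. for almost every $\omega\in\Omega$. Letting $a$, $b$ and $c$ range over the rationals proves (i).

(ii) Choose $\epsilon_k\downarrow0$ with $\epsilon_k^2/\eta_{n_k}\to\infty$. Put $w_k=\epsilon_kr_{n_k}$ and $d_k=\epsilon_kw_k$. Let $a$ be an interior point of $\mathscr X$. Take $k_1$ so large that $a+2d_{k_1}$ is also interior, and that $\epsilon_k\le1/4$ and $w_{k+1}\le w_k/8$ for $k\ge k_1$.

Let $\omega=(\omega_k)_{k\ge k_1}$ be independent fair bits, and let $\tau_k$ flip $\omega_k$. Put $t_k=a+\sum_{k_1\le j\le k}\omega_jd_j$ and $m_\omega=\lim t_k$, so that $|m_\omega-t_{k-1}|\le2d_k\le w_k/2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $[-2,2]$ and $|\chi'|\le2$. Define

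$$u_\omega(x)=x-a-\sum_{k\ge k_1}\omega_kd_k\,\chi\Big(\frac{x-t_{k-1}}{w_k}\Big),\qquad f_\omega=-\phi_0\circ u_\omega .$$

Then $u_\omega$ is continuous and $u_\omega(m_\omega)=0$. The derivative of the $k$th term is bounded by $2\epsilon_k$ and is supported in $\{w_k/2\le|x-m_\omega|\le3w_k\}$. These sets are disjoint. Hence $1/2\le u_\omega'\le3/2$, and $u_\omega'(x)\to1$ as $x\to m_\omega$. So $f_\omega$ is unimodal and satisfies (1.3) at $m_\omega$.

On the $k$th of these sets we also have $u_\omega u_\omega''=O(\epsilon_k)$. Thus $u_\omega^2$ is twice continuously differentiable, which gives the assertion for $s=2$.

Flipping $\omega_k$ changes only the terms with index at least $k$, and these vanish for $|x-t_{k-1}|>2w_k$. On the remaining interval, $f_\omega$ and $f_{\tau_k\omega}$ are both $O(w_k^s)$. Therefore

$$n_k\int(f_\omega-f_{\tau_k\omega})^2dG=O(\epsilon_k^{2s+1}L_{n_k})=o(L_{n_k}),$$

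and Lemma 3.6 applies. Since $|t_k-m_\omega|\le2d_{k+1}\le d_k/4$, for almost every $\omega$ we have almost surely $|T_{n_k}-m_\omega|\ge\epsilon_k^2r_{n_k}/4$ infinitely often. Any such $f_\omega$ will do. □

### 3.4. *Lower bound for the NPLSE.*

Assume the conditions of Theorem 1.3, and take $m_0=0$ and $f_0(0)=0$. We flatten the peak and raise one end of the resulting plateau slightly. The NPLSE moves away from the origin with positive probability under this function, and the noise imitates the change infinitely often.

Fix $0<\lambda_st<c_0<c_1<c_2<t<\kappa_{LS}$. Put $h=r_n^s$ and, for $\delta>0$,

$$f_n(x)=\begin{cases}f_0(-\lambda_str_n),&-\lambda_str_n\le x<c_2r_n,\\ f_0(-\lambda_str_n)+3\delta h,&c_2r_n\le x\le tr_n,\\ f_0(x),&\text{otherwise.}\end{cases}$$

Since $\lambda_s<1$, this function is unimodal for large $n$. By (1.3),

$$\frac n{2\sigma^2L_n}\int(f_n-f_0)^2dG\to\alpha \tag{3.9}$$

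for some $\alpha=\alpha(\delta)$. Direct integration gives $\int_{-\lambda_s}^1(|u|^s-\lambda_s^s)^2du=\Lambda_s$, so $\alpha\to(t/\kappa_{LS})^{2s+1}$ as $\delta\to0$. Fix $\delta$ so that $\alpha<1$. Let $\rho_n$ be the smallest absolute value of a minimizer in (1.2).

**LEMMA 3.7.** *There is $p_0>0$ such that $P_{f_n}^n\{\rho_n>c_0r_n\}\ge p_0$ for all large $n$.*

PROOF. Condition on the design and label it in increasing order.

*Step 1. A formula for the residual sum of squares.* Let $R(j)$ be the least residual sum of squares over sequences that are nondecreasing up to index $j$ and nonincreasing from $j$ on. Shoung and Zhang allow a function in $\mathscr F(m)$ to reach its supremum as a one-sided limit at $m$. With or without that convention, a minimizer in (1.2) is at most one index away from a minimizer of $R$.

Let $H_j(y)$ be the maximum of $\sum_{i\in I}(Y_i-y)$ over $I=\varnothing$ and the index intervals $I\ni j$. We use the level set description of isotonic regression [cf. Robertson, Wright and Dykstra (1988)] in the form

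$$R(j)-R(j^*)=2\int_{-\infty}^\infty\{H_{j^*}(y)-H_j(y)\}\,dy. \tag{3.10}$$

To verify it, put $y_*=\min_iY_i$ and note that a best fit $(v_i)$ has $v_i\ge y_*$. For any such sequence,

$$\sum_i(Y_i-y_*)^2-\sum_i(Y_i-v_i)^2=2\int_{y_*}^\infty\sum_{i:\,v_i>y}(Y_i-y)\,dy .$$

If $(v_i)$ has mode $j$, the integrand is at most $H_j(y)$. The sets allowed in $H_j$ are closed under union and intersection, so the largest maximizing set exists and decreases in $y$. These sets are, for almost every $y$, the level sets of a sequence with mode $j$, which attains the bound. For $y<y_*$, $H_j(y)$ does not depend on $j$. This proves (3.10).

*Step 2. A favorable event.* Subtract $\max f_n$ from the responses, and write $Y_i=\mu_i+\varepsilon_i$. Define the index sets

$$\begin{aligned}\mathscr W&=\{i:|X_i|\le2tr_n\},&\mathscr J&=\{i:|X_i|\le c_1r_n\},\\ \mathscr G&=\{i:c_1r_n<X_i<c_2r_n\},&\mathscr T&=\{i:c_2r_n\le X_i\le tr_n\},\end{aligned}$$

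and let $N=\#\mathscr W$. Outside an event of vanishing probability, the finitely many intervals considered here contain numbers of design points asymptotic to $ng$ times their lengths. In particular, $Nh^2\asymp L$.

The sequence $\mu_i$ is nondecreasing up to the end of $\mathscr T$. It equals 0 on $\mathscr T$ and is at most $-3\delta h$ elsewhere. By (1.3), there are positive $c$ and $C$ such that $\mu_i\ge-Ch$ on $\mathscr W$, and $\mu_i\le\min_{\mathscr J}\mu-ch$ outside $\mathscr W$.

Let $\zeta_0$ be the maximum of $|\sum_I\varepsilon_i|$ over intervals $I\subset\mathscr W$. Let $\zeta_+$ and $\zeta_-$ be the maxima of $\sum_I(\varepsilon_i-ch)$ over the possibly empty intervals that adjoin $\mathscr W$ on the right and on the left. Put $\zeta=\zeta_0+\zeta_++\zeta_-$. For every interval $I$ meeting $\mathscr W$,

$$\sum_I(Y_i-y)\le\sum_{I\cap\mathscr W}(\mu_i-y)+\zeta\qquad\text{if }y\ge\min_{\mathscr J}\mu. \tag{3.11}$$

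Kolmogorov's inequality gives $\zeta_0=O_P(\sqrt N)$, and the exponential martingale gives $P\{\zeta_\pm>x\}\le\exp(-2chx/\sigma^2)$. So $\zeta\le\sqrt NL^{1/8}$ with probability tending to one. With $\ell=\lfloor NL^{-1/4}\rfloor$, we then have $\zeta=o(h\ell)$.

The spike of the fit is handled by symmetry, without estimating its size. Join the two ends of $\mathscr W$ to form a cycle. For $j\in\mathscr W$, put

$$Z(j)=\int_h^\infty\max_I\sum_{i\in I}(\varepsilon_i-y)\,dy,$$

where $I$ is empty or an arc of at most $\ell$ indices containing $j$. The law of the process $Z$ is invariant under rotation, so a maximizer of $Z$ chosen at random is uniform on $\mathscr W$. Hence, with probability at least $p_0=(t-c_2)/(10t)$ for large $n$, all the above bounds hold and $Z$ has a maximizer $j^*$ in the middle half of $\mathscr T$. We work on this event.

*Step 3. Comparison of $j^*$ with $j\in\mathscr J$.* Put $\Delta(y)=H_{j^*}(y)-H_j(y)$, and let $I$ attain $H_j(y)$. If $I$ is empty or contains $j^*$, then $\Delta(y)\ge0$. The following bounds are uniform in $j\in\mathscr J$.

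(a) Let $y\ge h$. An interval that contains $j$ and has more than $\ell$ indices has at least $\ell$ of them in $\mathscr W$. Its sum is therefore negative by (3.11). Every arc of at most $\ell$ indices containing $j^*$ lies in $\mathscr T$. It follows that

$$\int_h^\infty H_j(y)\,dy\le Z(j)\le Z(j^*)\le\int_h^\infty H_{j^*}(y)\,dy .$$

(b) For $y\le-(C+1)h$, we have $\Delta(y)\ge0$. If $I$ ends before $j^*$, extend it to the right end of $\mathscr W$. This adds a number of indices of order $N$, each with $\mu_i-y\ge h$. The sum increases because $\zeta=o(hN)$.

(c) For every $y$, we have $\Delta(y)\ge-\zeta$. Suppose that $I$ ends at $i<j^*$. If $\mu_i\ge y$, extending $I$ to $j^*$ loses at most $\zeta$. If $\mu_i<y$, then $\mu<y$ throughout $I$, and (3.11) gives $H_j(y)\le\zeta$.

(d) Let $-2\delta h\le y\le-\delta h$. Then $H_{j^*}(y)\ge|y|\,\#\mathscr T-\zeta$. If $I$ misses $\mathscr T$, then $H_j(y)\le\zeta$ by (3.11). Otherwise $I\supset\mathscr G$, and (3.11) gives $H_j(y)\le|y|\,\#\mathscr T-\delta h\,\#\mathscr G+\zeta$. In both cases,

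$$\Delta(y)\ge\delta h\min(\#\mathscr T,\#\mathscr G)-2\zeta .$$

Together, (a)–(d) give

$$\int\Delta(y)\,dy\ge\delta^2h^2\min(\#\mathscr T,\#\mathscr G)-O(h\zeta)>0$$

for large $n$. By (3.10), no minimizer of $R$ lies in $\mathscr J$. Both intervals $\pm(c_0r_n,c_1r_n)$ contain design points, so $\rho_n>c_0r_n$. □

PROOF OF THEOREM 1.3. *Step 1. The lower bound.* Since $\rho_n$ is symmetric in the first $n$ observations, $\limsup\rho_n/r_n$ is almost surely constant by the Hewitt–Savage law. Suppose that this constant is less than $c_0$.

Let $E_k=\{\rho_{n_k}>c_0r_{n_k}\}$, and choose $k_0$ with $P_{f_0}(\bigcup_{k\ge k_0}E_k)<p_0/4$. Let $A_k$ be the event that none of $E_{k_0},\dots,E_k$ occurs. Let $Q_k$ be the law of $n_k$ observations under $f_{n_k}$. By (3.9) and Lemma 3.5, the laws of the first $n_{k-1}$ observations under $Q_k$ and under $f_0$ are within $o(1)$ in total variation. Lemma 3.7 then gives $Q_k(A_{k-1}\cap E_k)\ge p_0/2$ for large $k$.

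Under $Q_k$, the variable $\log(dQ_k/dP_{f_0}^{n_k})$ has mean $(\alpha+o(1))\log k$ and variance $O(\log k)$, by (3.9). It is therefore at most $\log k$ with probability tending to one. Hence $P_{f_0}(A_{k-1}\cap E_k)\ge p_0/(4k)$ for large $k$. This is impossible, because these events are disjoint. Thus $\limsup\rho_n/r_n\ge c_0$ a.s., and $c_0$ can be taken arbitrarily close to $\kappa_{LS}$.

*Step 2. The ratio.* For $s\ge1/2$ we have $\kappa=0$. For $s<1/2$, formula (2.2) and $\mathcal I=1/\sigma^2$ give

$$\Big(\frac\kappa{\kappa_{LS}}\Big)^{2s+1}=\frac{\Gamma(2s+1)}{4^s\,\Gamma(s+1)^2}\cdot\frac{(1-\lambda_s^s)^2}{\sec\pi s-1}.$$

The first factor equals $(2/\pi)\int_0^{\pi/2}\cos^{2s}x\,dx$, which is at most 1. Put $y=-\log\lambda_s$. The equation for $\lambda_s$ reads $sy=\log\{1+s(1+e^{-y})\}$, so $y\le1+e^{-y}$, and therefore $y<1.28$. Since $1-\lambda_s^s\le sy$ and $\sec\pi s-1\ge\pi^2s^2/2$, the ratio is at most $2(1.28)^2/\pi^2<1/3$. □
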